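\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\title{When multiple equilibria allow structural estimation at rate $N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies correctly specified parametric models in which each of $N$ markets has continuous covariates and a discrete outcome, and plays one solution of a smooth equilibrium constraint. Efficient estimation of such models is usually taken to mean estimation at rate $\sqrt N$. We construct a confidence set with finite-sample coverage under every equilibrium selection rule. Its diameter is $O_p(1/N)$ when markets are i.i.d., the parameter is identified, and the model is \emph{rigid}: every small change of the parameter destroys an equilibrium that is visible in the data. Under transversality and tail conditions, and if all disappearing equilibria are visible, this is sharp. The rate $N$ cannot be improved, and without rigidity no selection-robust confidence set beats the rate $\sqrt N$. In rigid models, a suitably tuned sequential algorithm attains rate $N$ in $O(\ln N)$ iterations from any consistent initial value.

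The conditions are verified for a logit entry game with full-support firm-specific covariates. Suppose that two firms have unequal competitive effects, strong enough for their duopoly to have multiple equilibria, and that stable equilibria are selected with probabilities bounded away from zero. If there are no other firms and the payoff indices have a locally bounded density, no selection-robust confidence set beats $\sqrt N$. If there is a third firm with a nonzero competitive effect, every parameter of the game is estimated at rate $N$.

\medskip
\noindent\textbf{Keywords:} Multiple equilibria; Equilibrium selection; Superconsistency; Entry games; Sequential estimation
\end{abstract}

\section{Introduction}

In many empirical games, each market has its own covariates and hence its own equilibrium. Let $X_i$ be the covariates of market $i$, $w_i$ its outcome, and $Y_i$ its equilibrium variables, such as entry probabilities. The constrained maximum likelihood estimator of the structural parameter $\theta$ solves
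\begin{equation}\label{eq:mpec}
\min_{\theta,Y_1,\dots,Y_N}\ -\frac1N\sum_{i=1}^N\ln f(w_i\mid Y_i)
\qquad\text{s.t.}\quad G(Y_i;\theta,X_i)=0\quad(i=1,\dots,N).
\end{equation}
Fukasawa (2026) proposes the Sequential Linearly Constrained (SLC) algorithm for such problems and counts robustness to multiple solutions of $G=0$ among its advantages. His Appendix A.3 treats market-specific constraints, with a static entry game as its first example. As in earlier work on sequential estimation, the Jacobian $\nabla_YG$ is assumed to be nonsingular, and efficiency means matching a $\sqrt N$-consistent, asymptotically normal estimator.

This paper asks how precisely $\theta$ can be estimated when multiple equilibria do occur and the rule that selects among them is unknown. The answer can be far better than $\sqrt N$, and the gain comes from the places where $\nabla_YG$ is singular.

If the number of equilibria varies with the covariates, the Jacobian must be singular somewhere. The simplest singularity is a \emph{fold}, at which two equilibria merge and disappear. Suppose that markets keep playing one of the two up to the fold. A parameter error of size $\epsilon$ that moves the fold inward denies the existence of an equilibrium played in about $N\epsilon$ markets, and it can be detected once $N\epsilon$ is large.

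This information is one-sided. An error that moves the fold outward only creates equilibria, and an unrestricted selection rule need not play them. Two-sided information comes from \emph{cusps}, where two folds facing opposite ways meet. A parameter change that moves a cusp sideways moves one of these folds inward. With three or more covariates the cusps form a continuum, which can pin down every parameter.

We call a model \emph{rigid} if every direction in the parameter space moves some statistically visible fold inward. The paper has three main results.

First, we construct a confidence set whose coverage holds in finite samples under any selection rule. In identified rigid models with i.i.d.\ markets, its diameter and the error of an associated estimator are $O_p(1/N)$. The selection rule is not estimated and need not be smooth. Under transversality and tail conditions we prove a converse: if some direction moves no fold inward, then no selection-robust confidence set beats the rate $\sqrt N$.

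Second, we give a sequential algorithm for rigid models. Each iteration estimates how far the current parameter has moved certain folds inward, and projects onto one linearized fold constraint. With suitable tuning, the error contracts geometrically until it reaches $O_p(1/N)$.

Third, we prove rigidity for a standard logit entry game with three or more firms, under explicit conditions on the parameters and a mild condition on selection. The same duopoly that gives rate $N$ in the presence of a third firm gives at most $\sqrt N$ on its own. Table \ref{tab:rates} summarizes these findings.

\begin{table}[ht]
\centering
\caption{Rates of confidence sets that are valid under unrestricted selection}\label{tab:rates}
\small
\begin{tabular}{lll}
\hline
Setting & Rate & Precise conditions\\
\hline
Identified and rigid model & $N$ is attained & Proposition \ref{prop:main}\\
Some direction moves no fold inward & at most $\sqrt N$ & Proposition \ref{prop:lower}\\
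Entry game, three or more firms & $N$ is attained & Proposition \ref{prop:entry}\\
Entry game, two firms & at most $\sqrt N$ & Proposition \ref{prop:entrylower}\\
\hline
\end{tabular}
\end{table}

After the review in Section \ref{sec:lit}, Section \ref{sec:geom} introduces folds, cusps and rigidity. Section \ref{sec:est} contains the general statistical results and the algorithm. Section \ref{sec:entry} treats the entry game, and Section \ref{sec:concl} concludes. Appendix \ref{app:disc} discusses selection rules, and all proofs are in Appendix \ref{app:proof}.

\section{Literature}\label{sec:lit}

The efficient estimators of Dearing and Blevins (2025) and Fukasawa (2026) are asymptotically equivalent to the constrained estimator of Su and Judd (2012), which Su (2014) applies to static games. Bajari, Hong, Krainer and Nekipelov (2010) give a two-step estimator for games with continuous covariates when a single, smoothly varying equilibrium is played. The rate in all of this work is $\sqrt N$. Our estimator is not the solution of (\ref{eq:mpec}), which treats the equilibrium of each market as an incidental parameter; see Hahn and Moon (2010) on that problem in panels.

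The idea that multiplicity can be informative is due to Sweeting (2009) and de Paula and Tang (2012), who use it for identification and for inference on the signs of interactions. Under unrestricted selection, Beresteanu, Molchanov and Molinari (2011) describe the sharp identified set by conditional moment inequalities. We test these inequalities. Andrews and Shi (2013) develop general inference for such inequalities, and Molinari (2020) surveys the area. Finite-sample inference under arbitrary selection is available from Li and Henry (2022) and Kaido and Zhang (2025), and our coverage argument is of a known type. What is new is the choice of instruments, which are thin strips along the folds, and the resulting rate. To our knowledge, rate $N$ has not been obtained before for incomplete-information games with unknown selection.

Rate $N$ is classical when the likelihood has a jump whose location depends on the parameter (Ibragimov and Has'minskii, 1981). Examples are threshold models (Chan, 1993) and models with parameter-dependent support (Hirano and Porter, 2003; Chernozhukov and Hong, 2004). Card, Mas and Rothstein (2008) link a bifurcation to a discontinuity in the data and estimate its location as a reduced-form tipping point. In our setting the primitives are smooth, and the model allows the selection rule to jump anywhere inside the region of multiplicity. An observed jump therefore does not by itself locate a fold. The cusp argument overcomes this difficulty.

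Folds and cusps go back to Whitney (1955). The algorithm adapts the relaxation method for linear inequalities of Agmon (1954) and Motzkin and Schoenberg (1954).

\section{Folds and cusps of the equilibrium constraint}\label{sec:geom}

\subsection{Problem setting}

A market has covariates $x\in\R^{n_x}$, equilibrium variables $Y\in\R^{n_Y}$, and an outcome $w$ in a finite set $\mathcal W$. The constraint $G$ takes values in $\R^{n_Y}$. Write $f(Y)\in\R^{\mathcal W}$ for the vector of outcome probabilities, so that $\psi'f(Y)$ is the mean of $\psi(w)$ for $\psi\in\R^{\mathcal W}$. Define
\[
\cE(\theta,x)\equiv\{Y:G(Y;\theta,x)=0\},\qquad
\cP(\theta,x)\equiv\operatorname{conv}\{f(Y):Y\in\cE(\theta,x)\}.
\]

\begin{assumption}\label{as:model}
$G$ and $f$ are infinitely differentiable, and $f>0$. The set $\cE(\theta,x)$ is nonempty and locally bounded in $(\theta,x)$. The true value $\theta^*$ is interior to the compact set $\Theta\subset\R^{n_\theta}$.
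\end{assumption}

It follows that $\cE$ is compact-valued and upper hemicontinuous. The researcher observes $(X_i,w_i)$ for $i=1,\dots,N$, but not $Y_i$.

\begin{assumption}\label{as:outcome}
$Y_i\in\cE(\theta^*,X_i)$ for all $i$. Given $(X_i,Y_i)_{i\le N}$, the outcomes $w_i$ are independent with distributions $f(Y_i)$.
\end{assumption}

The conditional distribution of $(Y_i)_{i\le N}$ given $(X_i)_{i\le N}$ is the \emph{selection rule}. Assumption \ref{as:outcome} does not restrict it. The next two assumptions are used for rates but not for coverage.

\begin{assumption}\label{as:iid}
The pairs $(X_i,Y_i)$ are i.i.d., and $X_i$ has a continuous positive density on $\R^{n_x}$.
\end{assumption}

Let $f^*(x)\equiv E[f(Y_i)\mid X_i=x]$. This function need not be continuous.

\begin{assumption}[Identification]\label{as:id}
$\Pr(f^*(X_i)\notin\cP(\theta,X_i))>0$ for every $\theta\in\Theta\setminus\{\theta^*\}$.
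\end{assumption}

\subsection{Folds}

Let $Y^\circ\in\cE(\theta^*,x^\circ)$ be an equilibrium at which $\nabla_YG$ has rank $n_Y-1$. Locally, $n_Y-1$ of the equations can be solved for $n_Y-1$ coordinates of $Y$ in terms of $(\theta,x)$ and the remaining coordinate $s$. This gives
\[
G(Y(s,\theta,x);\theta,x)=\varphi(s,\theta,x)\,e,
\]
where $e$ is a coordinate vector. The zeros of the scalar \emph{reduced function} $\varphi$ are the nearby equilibria. By the Schur complement formula, $\varphi_s$ is $\det\nabla_YG$ times a smooth nonvanishing factor.

At a singular equilibrium, $r\equiv\partial Y/\partial s$ is a right null vector of $\nabla_YG$. Let $\ell$ be the left null vector with $\ell'e=1$. Differentiating the last display gives
\begin{equation}\label{eq:red}
\varphi_{ss}=q\equiv\ell'\,\nabla_{YY}G[r,r],\qquad
\nabla_\theta\varphi=(\nabla_\theta G)'\ell,\qquad
\nabla_x\varphi=(\nabla_xG)'\ell.
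\end{equation}

\begin{defn}
The point $(x^\circ,Y^\circ)$ is a \emph{fold} if $q\neq0$ and $(\nabla_xG)'\ell\ne0$. Its \emph{expansion vector} is $a\equiv-q\,(\nabla_\theta G)'\ell\in\R^{n_\theta}$.
\end{defn}

Rescaling $\ell$ or $r$ multiplies $a$ by a positive number, and only the direction of $a$ will matter.

\begin{lem}\label{lem:fold}
At a fold there are a compact neighborhood $V$ of $Y^\circ$ and a smooth function $\tau$, defined near $(\theta^*,x^\circ)$, with the following properties.

(a) $V$ contains two, one or no elements of $\cE(\theta,x)$ according as $\tau(\theta,x)$ is positive, zero or negative. If there are two, $\det\nabla_YG$ has opposite signs at them.

(b) $\tau(\theta,\cdot)$ is the signed distance to its zero set, and $\nabla_\theta\tau(\theta^*,x^\circ)$ is a positive multiple of $a$.
\end{lem}

Thus a direction $h$ with $a'h<0$ moves the fold inward: it shrinks the set of covariates at which the pair of equilibria exists.

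\subsection{Rigidity}

From now on, statements that involve selection are made under Assumption \ref{as:iid} unless noted otherwise.

\begin{defn}
A fold is \emph{played} if there is $\lambda>0$ such that $\Pr(Y_i\in V\mid X_i=x)\ge\lambda$ for almost all $x$ near $x^\circ$ with $\tau(\theta^*,x)>0$. It is \emph{visible} if there are $\psi\in\R^{\mathcal W}$ and $c>0$ such that

(i) $\psi'f(Y)<0$ for all $Y\in\cE(\theta^*,x^\circ)\setminus\{Y^\circ\}$;

(ii) $\psi'f^*(x)\ge c$ for almost all $x$ near $x^\circ$ with $\tau(\theta^*,x)>0$.
\end{defn}

At a visible fold, the surviving equilibria cannot imitate the data.

\begin{lem}\label{lem:visible}
A played fold is visible if $f(Y^\circ)$ is outside the linear span of $\{f(Y):Y\in\cE(\theta^*,x^\circ),\,Y\ne Y^\circ\}$. In particular, this holds if there is exactly one other equilibrium and its outcome distribution differs from $f(Y^\circ)$.
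\end{lem}

\begin{defn}
Let $\cC\equiv\{h\in\R^{n_\theta}:a'h\ge0\text{ at every visible fold}\}$. The model is \emph{rigid} if $\cC=\{0\}$.
\end{defn}

Rigidity is a property of the true parameter and the true selection rule. The researcher need not know whether it holds.

\subsection{Cusps}

Call $(x^\circ,Y^\circ)$ a \emph{cusp} if $\varphi=\varphi_s=\varphi_{ss}=0$, $\varphi_{sss}\neq0$, and $\nabla_x\varphi$ and $\nabla_x\varphi_s$ are linearly independent there. Cusps turn the inequalities that define $\cC$ into equalities.

\begin{prop}\label{prop:cusp}
Let Assumptions \ref{as:model}--\ref{as:iid} hold. Let $(x^\circ,Y^\circ)$ be a cusp with $\cE(\theta^*,x^\circ)=\{Y^\circ\}$, and let $f$ be one-to-one near $Y^\circ$. Suppose that, at almost all $x$ near $x^\circ$ with three equilibria, those with the smallest and the largest $s$ are each selected with probability at least $\lambda>0$. Then:

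(a) Every $h\in\cC$ satisfies $\ell'(\nabla_\theta G)h=0$ at every cusp near $(x^\circ,Y^\circ)$.

(b) Let $n_x\ge3$, and let $\Xi(x)$ be an $n_Y\times n_\theta$ matrix of polynomials of degree less than $n_\theta$. For Lebesgue-almost every $\Xi$, the constraint $G+\Xi(x)(\theta-\theta^*)$ has $\cC=\{0\}$.
\end{prop}

The perturbation in (b) leaves the distribution of the data unchanged. In this sense, one such cusp makes a generic parametrization rigid, however many parameters it has.

\section{Estimation with unknown equilibrium selection}\label{sec:est}

\subsection{A confidence set and an estimator}

Fix a list $(\psi_m,B_m)$, $m=1,2,\dots$, of all pairs in which $\psi_m\in(-1,1)^{\mathcal W}$ is rational and $B_m\subset\R^{n_x}$ is an open ball with rational center and radius. Define the closed set
\[
A_m(\theta)\equiv\{x:\psi_m'f(Y)\ge0\text{ for some }Y\in\cE(\theta,x)\},
\]
and let $d_m(\theta,x)\in[0,\infty]$ be the distance from $x$ to $A_m(\theta)$. If $\theta$ is true, then $\psi_m(w_i)$ has a negative mean in every market outside $A_m(\theta)$, whichever equilibrium is played. We go through these markets in order of their distance from $A_m(\theta)$:
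\[
S_m(\theta,t)\equiv\sum_{i=1}^N\ln\big(1+\psi_m(w_i)\big)\,
\mathbf 1\{X_i\in B_m,\ 0<d_m(\theta,X_i)\le t\}.
\]
For any deterministic sequence $M_N\to\infty$ and any $\alpha\in(0,1/2)$, put
\[
Q_N(\theta)\equiv\max_{m\le M_N}\Big[\max_{t\in[0,\infty]}S_m(\theta,t)-\ln\big(m(m+1)\big)\Big],
\]
\[
C_N\equiv\{\theta\in\Theta:Q_N(\theta)\le\ln(1/\alpha)\}.
\]
Let $\widehat\theta\in\Theta$ be any point with $Q_N(\widehat\theta)\le\inf_\Theta Q_N+1$. Probabilities of events involving suprema over $\theta$ are understood as outer probabilities.

\begin{prop}\label{prop:main}
(a) Under Assumptions \ref{as:model} and \ref{as:outcome}, $\Pr(\theta^*\in C_N)\ge1-\alpha$ for every $N$ and every selection rule.

(b) Let Assumptions \ref{as:model}--\ref{as:id} hold, and let the model be rigid. Then there are $c>0$ and $Z_N=O_p(1)$ such that
\[
Q_N(\theta)\ge cN\|\theta-\theta^*\|-Z_N\qquad\text{for all }\theta\in\Theta.
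\]
Moreover, $\sup_{\theta\in C_N}\|\theta-\theta^*\|=O_p(1/N)$ and $\widehat\theta-\theta^*=O_p(1/N)$.
\end{prop}

Coverage is uniform over selection rules, including those that create dependence across markets. The rate holds at each fixed data distribution that satisfies the conditions of (b).

\subsection{Sharpness}

Call a confidence set \emph{selection-robust} if its coverage is at least $1-\alpha$ at every $\theta\in\Theta$ and under every i.i.d.\ selection rule. Let $\cM\equiv\{(x,Y):G(Y;\theta^*,x)=0\}$. Write $H(p,\cP)\equiv\min_{p_1\in\cP}\|\sqrt p-\sqrt{p_1}\|$ for the Hellinger distance from $p$ to a set $\cP$.

\begin{assumption}\label{as:trans}
(a) $\nabla_{(x,Y)}G$ has full row rank on $\cM$, so that $\cM$ is a manifold.

(b) The restriction of $\det\nabla_YG$ to $\cM$ has a nonzero differential on its zero set $\Sigma$.

(c) The restriction of $q$ to $\Sigma$ has a nonzero differential at its zeros.

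(d) There is a constant $C$ such that $H(f(Y),\cP(\theta,x))\le C\|\theta-\theta^*\|$ for all $\theta$ near $\theta^*$ and all $(x,Y)\in\cM$ with $x$ outside a fixed compact set.
\end{assumption}

Part (b) implies that $\nabla_YG$ has rank $n_Y-1$ on $\Sigma$. Hence $q$ is defined there, locally and up to a smooth nonvanishing factor. Parts (a)--(c) are transversality conditions that allow both folds and cusps, and (d) is a tail condition.

\begin{prop}\label{prop:lower}
Let Assumptions \ref{as:model}--\ref{as:iid} and \ref{as:trans} hold.

(a) No selection-robust confidence set has diameter $o_p(1/N)$.

(b) If some $h\ne0$ satisfies $a'h\ge0$ at every fold, then no selection-robust confidence set has diameter $o_p(N^{-1/2})$.
\end{prop}

When Assumptions \ref{as:model}--\ref{as:trans} hold and all folds are visible, Propositions \ref{prop:main} and \ref{prop:lower} give a dichotomy. Either the model is rigid and the optimal rate is $N$, or it is not and the rate is at most $\sqrt N$.

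\subsection{A sequential algorithm}

The criterion $Q_N$ is discontinuous and may be hard to minimize. Near $\theta^*$, minimization can be replaced by linear updates that use small pieces of folds.

\begin{defn}
A \emph{window of tolerance $\eta$} consists of an index $m$, an open ball $U\subset\R^{n_\theta}$, a vector $b\ne0$ and a number $\bar t>0$. There must be a function $\tau$, smooth near $\overline U\times\overline B_m$, such that the following hold on this set:

(W1) $d_m=\max\{-\tau,0\}$, $\nabla_x\tau\ne0$, and $\|\nabla_\theta\tau-b\|\le\eta\|b\|$.

(W2) For each $\theta$, the function $\tau(\theta,\cdot)$ takes every value in $[-\bar t,0]$ on $B_m$.

(W3) For some $c>0$, $\tau(\theta,x)<0$ implies $\psi_m'f(Y)\le-c$ for all $Y\in\cE(\theta,x)$.

Let $\frac12U$ be the concentric open ball of half the radius. The window is \emph{active} if $\theta^*\in\frac12U$ and, for some $c>0$, $E[\ln(1+\psi_m(w_i))\mid X_i=x]\ge c$ for almost all $x\in B_m$ with $\tau(\theta^*,x)>0$.
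\end{defn}

Conditions (W1)--(W3) involve only $G$ and $f$. Activity depends on the unknown truth, but the algorithm does not need to know which windows are active.

\begin{alg}\label{alg:seq}
Fix a finite list of windows and an initial value $\theta_0$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item For each window with $\theta_k\in\frac12U$, compute the smallest maximizer $\widehat t$ of $S_m(\theta_k,\cdot)$ on $[0,\bar t]$.
\item Choose a window with the largest $\widehat t/\|b\|$, and set $\theta_{k+1}=\theta_k+\widehat t\,b/\|b\|^2$.
\end{enumerate}
\end{alg}

Given the distances $d_m(\theta_k,X_i)$, Step 1 requires one sort and one cumulative sum per window. Step 2 projects $\theta_k$ onto the linearized constraint $b'(\theta-\theta_k)\ge\widehat t$.

\begin{lem}\label{lem:windows}
Let Assumptions \ref{as:model}--\ref{as:iid} hold, and let the model be rigid. There is $\kappa\in(0,1]$ such that, for every $\eta>0$, some finite list of active windows of tolerance $\eta$, with rational $U$, $b$ and $\bar t$, satisfies
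\begin{equation}\label{eq:span}
\min_{\text{active windows}}\ b'h/\|b\|\le-\kappa\|h\|\qquad\text{for all }h.
\end{equation}
\end{lem}

\begin{prop}\label{prop:alg}
Let Assumptions \ref{as:model}--\ref{as:iid} hold. Run Algorithm \ref{alg:seq} with a finite list of windows of tolerance $\eta\le\kappa/12$ whose active members satisfy (\ref{eq:span}). There are a neighborhood $\mathcal B$ of $\theta^*$ and $Z_N=O_p(1)$ such that, with probability approaching one, for all $\theta_0\in\mathcal B$ and all $k$,
\[
\|\theta_k-\theta^*\|\le\max\Big\{\big(1-\tfrac{3}{16}\kappa^2\big)^{k/2}\|\theta_0-\theta^*\|,\ Z_N/N\Big\}.
\]
\end{prop}

Hence $O(\ln N)$ iterations turn any consistent initial value into an estimator with rate $N$. The tuning requirement is that $\eta$ be small enough and the list long enough. The rational windows of tolerance $\eta$ form a countable family that depends only on $G$ and $f$. By Lemma \ref{lem:windows}, in a rigid model every sufficiently long initial segment of this family will do.

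\section{Static entry game}\label{sec:entry}

\subsection{Settings}

There are $J$ firms. Firm $j$ earns zero if it stays out ($w_j=0$). If it enters ($w_j=1$), it earns
\[
u_j-\delta_j\sum_{k\ne j}w_k+\varepsilon_j,\qquad u_j\equiv\gamma_j'\tilde x_0+\beta'x_j.
\]
Here $\tilde x_0$ consists of a constant and any market-level covariates $x_0$, and $x_j$ contains firm-specific covariates. The shocks $\varepsilon_j$ are private, independent and standard logistic. We set $x=(x_0,\dots,x_J)$ and $\theta=(\beta,(\gamma_j,\delta_j)_{j\le J})$.

Let $\Lambda$ be the logistic distribution function, and let $Y=v$ be the vector of expected entry payoffs net of the shocks. Firms enter independently with probabilities $p_j=\Lambda(v_j)$, and the Bayesian Nash equilibria solve
\[
G_j(v;\theta,x)\equiv v_j-u_j+\delta_j\sum_{k\ne j}\Lambda(v_k)=0\qquad(j=1,\dots,J).
\]
We take $\Theta$ to be compact with $\theta^*$ in its interior. Assumption \ref{as:model} then holds, by Brouwer's theorem and the bound $|v_j-u_j|\le(J-1)|\delta_j|$.

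An equilibrium is \emph{stable} if all eigenvalues of $\nabla_YG$ have positive real parts. A fold is \emph{stable} if zero is an algebraically simple eigenvalue of $\nabla_YG$ and all other eigenvalues have positive real parts.

\begin{assumption}\label{as:sel}
Every stable fold is played.
\end{assumption}

Appendix \ref{app:disc} shows that this holds if each stable equilibrium is selected with probability bounded away from zero. It also holds if markets reach equilibrium by gradual adjustment from random initial beliefs.

\subsection{Results}

\begin{prop}\label{prop:entry}
Let $J\ge3$, and let Assumptions \ref{as:outcome}, \ref{as:iid} and \ref{as:sel} hold. Suppose that, for some labeling of the firms, the true parameters satisfy
\[
\beta\ne0,\qquad \delta_1\delta_2>16,\qquad \delta_3\neq0,
\]
and either $\delta_1\ne\delta_2$ or $\delta_1<0$. Then Assumption \ref{as:id} holds and the model is rigid. Consequently, $C_N$ has diameter $O_p(1/N)$, and $\widehat\theta-\theta^*=O_p(1/N)$.
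\end{prop}

The inequality $\delta_1\delta_2>16$ says that the duopoly of firms 1 and 2 has multiple equilibria at some payoff indices. The effect $\delta_3$ may be arbitrarily small, and $\delta_4,\dots,\delta_J$ are unrestricted. The parameters of all firms are nevertheless estimated at rate $N$. The case $\delta_1<0$ covers coordination and social interaction games, including symmetric ones.

\begin{prop}\label{prop:entrylower}
Let Assumptions \ref{as:outcome} and \ref{as:iid} hold.

(a) Let $J=2$ and $\delta_1\delta_2>16$, and let $(u_1,u_2)$ have a locally bounded density. Whatever the true i.i.d.\ selection rule, no selection-robust confidence set has diameter $o_p(N^{-1/2})$.

(b) Let $J$ be arbitrary. Suppose that each market selects uniformly among its stable equilibria, or plays the lexicographically smallest equilibrium if none is stable. For almost every $\theta^*$, no confidence set with coverage at least $1-\alpha$ on $\Theta$ under this rule has diameter $o_p(1/N)$.
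\end{prop}

By (a), the third firm in Proposition \ref{prop:entry} is necessary. By (b), knowing the selection rule need not improve the rate further.

\section{Conclusions}\label{sec:concl}

With continuous covariates and multiple equilibria, $\sqrt N$ need not be the right benchmark for efficient estimation. In identified rigid models, rate $N$ is attainable without specifying the selection rule, and a sequential algorithm reaches it. Logit entry games with three or more firms are rigid under the conditions of Proposition \ref{prop:entry}.

These results have limits. They rely on an exact parametric specification and do not cover continuous unobserved payoff shifters. Computing $A_m(\theta)$, or verifying that a window satisfies (W3), requires information on all equilibria. We have not evaluated the constants in the rates, and they may be large: the proof for the entry game uses markets near cusps in which all but two firms act almost deterministically. Dynamic games with time-invariant market covariates fit the setting of Section \ref{sec:geom}, but we have not verified rigidity for them.

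\appendix

\section{Further discussions}\label{app:disc}

We give two sufficient conditions for Assumption \ref{as:sel}.

\subsubsection*{Selection with full support on stable equilibria}

Near a stable fold, $\nabla_YG$ has one real eigenvalue close to zero. The other eigenvalues have positive real parts and a positive product. By Lemma \ref{lem:fold}(a), the small eigenvalue is positive at one of the two equilibria in $V$, which is therefore stable. If stable equilibria are selected with probabilities bounded away from zero, the fold is played.

\subsubsection*{Selection by adjustment}

Suppose that each market draws $Y(0)$ from a continuous positive density, independently of its covariates. It then follows $\dot Y=-G(Y;\theta^*,x)$ and plays the limit whenever the trajectory converges.

We use Shoshitaishvili's reduction theorem (see Kuznetsov, 2004, Chapter 5). Near a stable fold, it gives a homeomorphism in $(x,Y)$, preserving $x$, that carries the trajectories to those of $\dot s=\chi(s,x)$, $\dot y=-y$. Here $s$ is scalar and $\chi(\cdot,x^\circ)$ has a double zero at $0$. Orient $s$ so that $\chi(s,x^\circ)<0$ for small $s\neq0$, and fix a small $s_1>0$.

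If $x$ is close to $x^\circ$ and $\tau(\theta^*,x)>0$, every trajectory with $s(0)\in(s_1,2s_1)$ and $\|y(0)\|<s_1$ converges to the larger of the two zeros of $\chi(\cdot,x)$. By continuity of the homeomorphism, the corresponding values of $Y(0)$ contain a ball that does not depend on $x$. Hence the fold is played.

\section{Proof}\label{app:proof}

The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Folds and cusps}

\begin{proof}[Proof of Lemma \ref{lem:fold}]
Choose a small compact interval around the value of $s$ at the fold. For $(\theta,x)$ near $(\theta^*,x^\circ)$, the function $q\varphi(\cdot,\theta,x)$ has a positive second derivative on this interval, is positive at its endpoints, and has an interior minimum. Put $\tau_0\equiv-\min_sq\varphi$. Then $\varphi$ has two, one or no zeros according to the sign of $\tau_0$. If it has two, $\varphi_s$ has opposite signs at them. This proves (a) for $\tau_0$.

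The function $\tau_0$ is smooth by the implicit function theorem. By the envelope theorem and (\ref{eq:red}), $\nabla_\theta\tau_0=a$ and $\nabla_x\tau_0\ne0$ at $(\theta^*,x^\circ)$. Let $\tau(\theta,\cdot)$ be the distance to the smooth hypersurface $\{\tau_0(\theta,\cdot)=0\}$, with the sign of $\tau_0$. The inverse function theorem, applied to normal coordinates, shows that $\tau$ is jointly smooth near $(\theta^*,x^\circ)$. Since $\tau$ and $\tau_0$ have the same sign and nonzero gradients, their gradients at $(\theta^*,x^\circ)$ are positive multiples of each other.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:visible}]
Choose $\psi_0$ with $\psi_0'f(Y^\circ)=1$ and $\psi_0'f(Y)=0$ at the other equilibria. Put $\psi(w)=\psi_0(w)-\lambda/2$. Then (i) holds. By upper hemicontinuity, $\psi'f^*(x)\ge\lambda/2-o(1)$ as $x\to x^\circ$ through almost all points with $\tau(\theta^*,x)>0$, which gives (ii). Finally, two distinct probability vectors are linearly independent.
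\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cusp}]
(a) Let $s=0$ at the cusp, and fix $\theta=\theta^*$. For $x$ near $x^\circ$, all equilibria are zeros of $\varphi$ in a small interval on which $\varphi_{sss}\ne0$ and at whose endpoints $\varphi$ has opposite signs. Counted with multiplicity, there are therefore one or three zeros.

By the implicit function theorem, $\varphi=\varphi_s=0$ along a curve $(s,x(s))$ with $x(0)=x^\circ$. We may take $x'(0)=0$, since $\varphi_s=\varphi_{ss}=0$ at the cusp. Along this curve $\varphi_{ss}=\varphi_{sss}s+O(s^2)$. For small $s\ne0$ the point is thus a fold with exactly one other equilibrium. One member of its pair has the smallest or the largest $s$. So the fold is played, and it is visible by Lemma \ref{lem:visible}.

For $h\in\cC$ we obtain $\varphi_{ss}\,(\nabla_\theta\varphi)'h\le0$ for both signs of $s$. Letting $s\to0$ gives $(\nabla_\theta\varphi)'h=0$ at the cusp. Every nearby cusp satisfies the same hypotheses, because a triple zero leaves room for no other equilibrium.

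(b) The equations $\varphi=\varphi_s=\varphi_{ss}=0$ can be solved for $s$ and two coordinates of $x$ in terms of the other $n_x-2\ge1$ coordinates. Hence there are nearby cusps with distinct covariates $x^1,\dots,x^{n_\theta}$. The perturbation changes neither the folds and cusps nor their visibility. By (a), it suffices that the square matrix with rows $\ell'(\nabla_\theta G+\Xi(x^j))$, evaluated at these cusps, be nonsingular. Its determinant is a polynomial in the coefficients of $\Xi$. It is not identically zero, because the values $\Xi(x^j)$ can be prescribed by interpolation.
\end{proof}

\subsection{Windows}

\begin{proof}[Proof of Lemma \ref{lem:windows}]
By rigidity, each unit vector $h$ has a visible fold with $a'h<0$. By compactness of the sphere, there are finitely many visible folds with $a\ne0$, and some $\kappa>0$, such that $\min a'h/\|a\|\le-2\kappa\|h\|$ for all $h$.

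Fix one of these folds, with its $\psi$ and $\tau$. We have $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. After scaling $\psi$ down and perturbing it, we may therefore assume that $\psi$ is rational, that $|\psi|<1/2$, that (i) holds, and that (ii) holds with $\ln(1+\psi)$ in place of $\psi$. Here we use that the equilibria other than $Y^\circ$ form a compact set.

By (ii) and upper hemicontinuity, some equilibrium at $(\theta^*,x^\circ)$ has $\psi'f>0$. By (i), it is $Y^\circ$. So for $(\theta,x)$ near $(\theta^*,x^\circ)$, the equilibria in $V$ have $\psi'f>0$ and all others have $\psi'f\le-c$. For every $m$ with $\psi_m=\psi$, the set $A_m(\theta)$ therefore agrees with $\{\tau(\theta,\cdot)\ge0\}$ near $x^\circ$. Hence $d_m=\max\{-\tau,0\}$ on a smaller neighborhood.

Choose a rational $b$ close to $\nabla_\theta\tau(\theta^*,x^\circ)$, then a small ball $B_m\ni x^\circ$, and then small rational $\bar t$ and $U$ with $\theta^*\in\frac12U$. This gives an active window of tolerance $\eta$. If each $b/\|b\|$ is within $\kappa$ of $a/\|a\|$, then (\ref{eq:span}) holds.
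\end{proof}

In the remaining proofs we divide $\tau$, $t$, $\bar t$ and $b$ by $\|b\|$ in each window, so that $\|b\|=1$. Consider a window with $\theta^*\in U$, and write $h=\theta-\theta^*$. By (W1),
\begin{equation}\label{eq:lin}
|\tau(\theta,x)-\tau(\theta^*,x)-b'h|\le\eta\|h\|\qquad(\theta\in U,\ x\in B_m).
\end{equation}
Use $\tau(\theta,\cdot)$ as a local coordinate in $x$. Then Assumption \ref{as:iid}, (W1), (W2) and compactness give, uniformly in $\theta\in U$,
\begin{equation}\label{eq:strip}
c|I|\le\Pr\big(X_i\in B_m,\ \tau(\theta,X_i)\in I\big)\le C|I|.
\end{equation}
The upper bound holds for all intervals $I$, and the lower bound for $I\subset[-\bar t,0]$.

The next lemma uses a standard peeling argument, as in Kim and Pollard (1990).

\begin{lem}\label{lem:fluct}
For a window with $\theta^*\in U$ and any $\epsilon>0$, there is $Z_N=O_p(1)$ such that
\[
|S_m(\theta,t)-ES_m(\theta,t)|\le\epsilon N(\|\theta-\theta^*\|+t)+Z_N
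\qquad\text{for all }\theta\in U,\ t\in[0,\bar t].
\]
\end{lem}

\begin{proof}
Put $R_n=2^n/N$, and let $T_n$ be the set of $(\theta,t)\in U\times[0,\bar t]$ with $\|\theta-\theta^*\|+t\le R_n$. For $\zeta\in(0,1)$, partition $T_n$ into cells of diameter at most $\zeta R_n$. The number of cells can be bounded independently of $n$ and $N$.

Pick a point $(\theta_1,t_1)$ in a cell. As $(\theta,t)$ ranges over the cell, the indicator of market $i$ can change only if $X_i\in B_m$ and $\tau(\theta_1,X_i)$ is within $C\zeta R_n$ of $0$ or $-t_1$. Let $W$ count these markets. On the cell,
\[
|S_m-ES_m|\le|S_m(\theta_1,t_1)-ES_m(\theta_1,t_1)|+C(W+EW).
\]
By (\ref{eq:strip}), $EW\le C\zeta2^n$, and the variances of $W$ and $S_m(\theta_1,t_1)$ are at most $C2^n$. Chebyshev's inequality gives $\sup_{T_n}|S_m-ES_m|\le C\zeta2^n$ outside an event of probability at most $C_\zeta2^{-n}$, where $C$ does not depend on $\zeta$. Choose $\zeta$ with $C\zeta\le\epsilon/2$.

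With probability at least $1-2C_\zeta2^{-n_0}$, this bound holds for all $n\ge n_0$. Apply it to the smallest $n\ge n_0$ with $(\theta,t)\in T_n$. This gives the claimed inequality with $\epsilon2^{n_0}$ in place of $Z_N$. Since $n_0$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Coverage and rate (Proof of Proposition \ref{prop:main})}

\begin{proof}
(a) Condition on $(X_i,Y_i)_{i\le N}$, and fix $m$. Every market with $d_m(\theta^*,X_i)>0$ has $\psi_m'f(Y_i)<0$. Order those with $X_i\in B_m$ by $d_m(\theta^*,X_i)$. The running product of $1+\psi_m(w_i)$ is a nonnegative supermartingale that starts at one. By Ville's maximal inequality, it ever exceeds a level $K$ with probability at most $1/K$. Therefore
\begin{equation}\label{eq:ville}
\Pr(Q_N(\theta^*)>z)\le\sum_{m\ge1}\frac{e^{-z}}{m(m+1)}=e^{-z}.
\end{equation}
Take $z=\ln(1/\alpha)$.

(b) First let $\theta$ be near $\theta^*$, and write $h=\theta-\theta^*\neq0$. Take the windows of Lemma \ref{lem:windows} with $\eta=\kappa/2$. One of them has $b'h\le-\kappa\|h\|$. Put $t=\kappa\|h\|/4$. By (\ref{eq:lin}), each $x\in B_m$ with $-t\le\tau(\theta,x)<0$ satisfies
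\[
\tau(\theta^*,x)\ge-t+\kappa\|h\|/2>0.
\]
Since the window is active, (\ref{eq:strip}) gives $ES_m(\theta,t)\ge cN\|h\|$. There are finitely many windows, and their indices are eventually at most $M_N$. Lemma \ref{lem:fluct} with a small $\epsilon$ now gives $Q_N(\theta)\ge cN\|h\|-O_p(1)$, uniformly on an open ball around $\theta^*$.

Next fix $\theta_1\in\Theta$ outside this ball. By Assumption \ref{as:id}, $f^*$ has a Lebesgue point $x^1$ with $f^*(x^1)\notin\cP(\theta_1,x^1)$. Strict separation, followed by scaling and perturbation, gives a rational $\psi\in(-1,1)^{\mathcal W}$ such that
\[
\ln(1+\psi)'f^*(x^1)>0>\max_{Y\in\cE(\theta_1,x^1)}\psi'f(Y).
\]
Choose $m$ with $\psi_m=\psi$ and with $B_m\ni x^1$ small. By upper hemicontinuity, $B_m\cap A_m(\theta)$ is empty for all $\theta$ near $\theta_1$. For these $\theta$,
\[
S_m(\theta,\infty)=\sum_i\ln(1+\psi(w_i))\mathbf 1\{X_i\in B_m\}.
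\]
This sum does not depend on $\theta$, and its terms have a positive mean because $x^1$ is a Lebesgue point. Compactness of $\Theta$ and the law of large numbers give $Q_N\ge cN$ outside the ball, with probability approaching one.

The two bounds prove the inequality for $Q_N$, and hence the claim for $C_N$. The claim for $\widehat\theta$ follows because $Q_N(\widehat\theta)\le Q_N(\theta^*)+1$, which is bounded above in probability by (\ref{eq:ville}).
\end{proof}

\subsection{Sharpness (Proof of Proposition \ref{prop:lower})}

\begin{proof}
\textbf{Reduction to a Hellinger bound.} Fix $h\ne0$. For small $\epsilon>0$, put $\theta_\epsilon=\theta^*+\epsilon h$ and $H_\epsilon(x,Y)=H(f(Y),\cP(\theta_\epsilon,x))$. Replace each $Y_i$ by a random element of $\cE(\theta_\epsilon,X_i)$, drawn from a measurably chosen mixture that attains $H_\epsilon(X_i,Y_i)$. This defines an i.i.d.\ selection rule at $\theta_\epsilon$. The total variation distance between the two distributions of the sample is at most $(N\,EH_\epsilon^2)^{1/2}$.

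If this distance tends to zero along $\epsilon=\epsilon_N$, a selection-robust set contains both $\theta^*$ and $\theta_{\epsilon_N}$ with probability at least $1-2\alpha-o(1)$. It therefore suffices to prove $EH_\epsilon^2=O(\epsilon)$ for (a), and $EH_\epsilon^2=O(\epsilon^2)$ for the direction $h$ in (b).

\textbf{Localization.} By Assumption \ref{as:trans}(d), we need only consider a compact part of $\cM$. Outside any neighborhood of $\Sigma$, the implicit function theorem gives $H_\epsilon\le C\epsilon$. What remains is covered by finitely many small compact pieces of $\cM$, each interior to the domain of a reduced function $\varphi$.

Fix one piece. At a point $(x,Y)$ of it, with coordinate $s$, write
\[
\Delta=\varphi_s,\qquad q=\varphi_{ss},\qquad \xi=(\nabla_\theta\varphi)'h.
\]
The Jacobian of the projection of $\cM$ onto $x$ is at most $C|\Delta|$. By Assumption \ref{as:trans}(b), the set $\{|\Delta|\le z\}$ in the piece has volume at most $Cz$. The area formula and the local boundedness of the density of $X_i$ give
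\begin{equation}\label{eq:area}
\Pr\big((X_i,Y_i)\text{ lies in the piece and }|\Delta|\le z\big)\le Cz^2.
\end{equation}

Put $\phi(y)=\varphi(s+y,\theta_\epsilon,x)$. Uniformly on the piece,
\[
\phi(0)=\epsilon\xi+O(\epsilon^2),\qquad\phi'(0)=\Delta+O(\epsilon),\qquad\phi''(y)=q+O(\epsilon+|y|).
\]
Suppose that $|\Delta|\ge K\epsilon$ for a large constant $K\geq1$, so that $|\Delta|/2\le|\phi'(0)|\le2|\Delta|$. Taylor's theorem at $y=\pm R$ and the intermediate value theorem show that $\phi$ has a zero in $[-R,R]$ whenever
\begin{equation}\label{eq:root}
R\ge4|\phi(0)|/|\Delta|\qquad\text{and}\qquad R\sup_{|y|\le R}|\phi''(y)|\le|\Delta|/2.
\end{equation}
In that case $H_\epsilon\le C(R+\epsilon)$. All values of $R$ used below are $O(\sqrt\epsilon)$, so we stay in the domain of $\varphi$.

\textbf{Part (a).} If $\Delta^2\ge K\epsilon$, then $|\Delta|\ge K\epsilon$ for small $\epsilon$. For large $K$, (\ref{eq:root}) holds with $R=C\epsilon/|\Delta|$, so $H_\epsilon^2\le C\epsilon$. By (\ref{eq:area}), the remaining points have probability $O(\epsilon)$.

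\textbf{Part (b).} Every point of $\Sigma$ with $q\ne0$ is a fold, by Assumption \ref{as:trans}(a). The hypothesis on $h$ therefore gives $q\xi\le0$ on $\Sigma$. By Assumption \ref{as:trans}(c), $q$ changes sign on $\Sigma$ at its zeros. So $\xi$ vanishes there too, and $\xi/q$ is locally bounded on $\Sigma\cap\{q\ne0\}$. Every point of the piece is within $C|\Delta|$ of $\Sigma$. Hence $\xi=-\mu q+O(|\Delta|)$ for some $\mu\in[0,C]$ that depends on the point. For $|\Delta|\ge K\epsilon$, this gives
\begin{equation}\label{eq:phi0}
\phi(0)=-\mu\epsilon q+O(\epsilon|\Delta|).
\end{equation}

We claim that $H_\epsilon^2\le C\epsilon^2/|\Delta|$ whenever $|\Delta|\ge K\epsilon$. Replacing $\varphi$ by $-\varphi$ if necessary, assume $q\ge0$. We choose first a small constant $\omega$, then a large constant $L$, and finally $K$.

\emph{Case 1: $q^2\le L|\Delta|$.} By (\ref{eq:phi0}), $|\phi(0)|\le C_L\ep\!\!\!\phantom{s}\!\sqrt{|\Delta|}$ with $\ep=\epsilon$. Take $R=4C_L\epsilon/\sqrt{|\Delta|}\le4C_L\sqrt{|\Delta|}/K$. On $[-R,R]$ we have $|\phi''|\le C_L'\sqrt{|\Delta|}$. So (\ref{eq:root}) holds for large $K$, and the claim follows.

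\emph{Case 2: $q^2>L|\Delta|$ and $\phi(0)\ge0$.} By (\ref{eq:phi0}), $\phi(0)\le C\epsilon|\Delta|$. Then (\ref{eq:root}) holds with $R=4C\epsilon$ for large $K$, and $H_\epsilon=O(\epsilon)$.

\emph{Case 3: $q^2>L|\Delta|$ and $\phi(0)<0$.} Here $\epsilon\le|\Delta|\le q^2/L$, and $|\phi(0)|\le C\epsilon q$. For small $\omega$ and large $L$, we have $\phi''\ge q/2$ on $[-\omega q,\omega q]$, and
\[
\phi(\pm\omega q)\ge\omega^2q^3/4-2|\Delta|\omega q-C\epsilon q\ge q^3(\omega^2/4-C/L)>0.
\]
Thus $\phi$ has zeros $y_-<0<y_+$ in this interval. The remainder formula for linear interpolation gives $|y_-y_+|\le4|\phi(0)|/q\le C\epsilon$. Mix the two equilibria with the weights that give $y$ mean zero. The second moment of $y$ is then $|y_-y_+|$. By Taylor's theorem, the mixed outcome distribution differs from $f(Y)$ by $O(\epsilon)$. Since $f$ is bounded away from zero on the piece, $H_\epsilon=O(\epsilon)$.

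This proves the claim. By (\ref{eq:area}), $1/|\Delta|$ has a finite expectation on the piece, and the event $|\Delta|<K\epsilon$ has probability $O(\epsilon^2)$. Hence $EH_\epsilon^2=O(\epsilon^2)$.
\end{proof}

\subsection{Convergence of the algorithm (Proof of Proposition \ref{prop:alg})}

\begin{proof}
Let $\mathcal B$ be a small ball centered at $\theta^*$. If $\theta_k\in\mathcal B$, then all active windows are used in Step 1, and every window that is used has $\theta^*\in U$. Write $h=\theta_k-\theta^*$ and $e=\|h\|$. We first show that, for some $z=O_p(1/N)$ that does not depend on $\theta_k$,
\begin{align}
\widehat t&\le(-b'h)_++2\eta e+z&&\text{in every window that is used,}\label{eq:up}\\
\widehat t&\ge-b'h-2\eta e-z&&\text{in every active window.}\label{eq:down}
\end{align}

Put $t_+=(-b'h)_++\eta e\le2e$. By (\ref{eq:lin}), $\tau(\theta_k,x)<-t_+$ implies $\tau(\theta^*,x)<0$. By (W3), such a market contributes at most $-c$ to $S_m$ in conditional expectation. If $\widehat t>t_+$, then (\ref{eq:strip}) and Lemma \ref{lem:fluct} give
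\[
0\le S_m(\theta_k,\widehat t\,)-S_m(\theta_k,t_+)\le-(c-\epsilon)N(\widehat t-t_+)+6\epsilon Ne+2Z_N.
\]
For small $\epsilon$, this is (\ref{eq:up}).

Now take an active window, and put $t_-=-b'h-\eta e\le e\le\bar t$. By (\ref{eq:lin}), $\tau(\theta_k,x)>-t_-$ implies $\tau(\theta^*,x)>0$. If $\widehat t<t_-$, then
\[
0\ge S_m(\theta_k,t_-)-S_m(\theta_k,\widehat t\,)\ge cN(t_--\widehat t\,)-4\epsilon Ne-2Z_N.
\]
For small $\epsilon$, this is (\ref{eq:down}).

Let $(b,\widehat t\,)$ belong to the window chosen in Step 2. Suppose first that $\eta e>z$. By (\ref{eq:span}) and (\ref{eq:down}),
\[
\widehat t\ge(\kappa-3\eta)e\ge\tfrac34\kappa e\ge9\eta e.
\]
Then (\ref{eq:up}) gives $-b'h\ge\widehat t-3\eta e$, so
\[
\|h+\widehat t\,b\|^2\le e^2-\widehat t\,(\widehat t-6\eta e)\le e^2-\widehat t^{\,2}/3\le\big(1-\tfrac3{16}\kappa^2\big)e^2.
\]
If instead $\eta e\le z$, then (\ref{eq:up}) gives $\|h+\widehat t\,b\|\le(2+2\eta)e+z\le3z/\eta$.

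With probability approaching one, $3z/\eta$ is smaller than the radius of $\mathcal B$. On this event the iterates stay in $\mathcal B$, and induction on $k$ completes the proof.
\end{proof}

\subsection{Entry game (Proof of Proposition \ref{prop:entry})}

\begin{proof}
\textbf{Step 1: Identification.} We use a large-support argument, as in Tamer (2003). Suppose that $f^*(x)\in\cP(\theta,x)$ for almost all $x$. By upper hemicontinuity, $\cP(\theta,x)$ and $\cP(\theta^*,x)$ then intersect for every $x$.

In any mixture of equilibria, the log odds of firm $j$'s entry lie within $(J-1)|\delta_j|$ of $u_j$. For fixed $x_0$, the function $(\beta-\beta^*)'x_j$ is thus bounded in $x_j$, so $\beta=\beta^*\neq0$. Now send the indices of $n$ rivals of firm $j$ to $+\infty$ and those of its other rivals to $-\infty$. In every equilibrium, $p_j$ tends to $\Lambda(u_j-n\delta_j)$. Taking $n=0,1$ and varying $x_0$ gives $\theta=\theta^*$.

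\medskip
In the rest of the proof, all parameters take their true values. Put
\[
y_j\equiv2p_j-1,\qquad D_j\equiv\Lambda'(v_j)=(1-y_j^2)/4,
\]
so that $\Lambda''(v_j)=-y_jD_j$. Since $\beta\ne0$, every $v\in\R^J$ is an equilibrium for suitable $x_1,\dots,x_J$, whatever the value of $x_0$. The index $m$ will range over $3,\dots,J$.

\medskip
\textbf{Step 2: Singular equilibria.} The matrix $\nabla_YG$ has unit diagonal and off-diagonal entries $\delta_jD_k$. For a vector $\ell$, let $L_k=\sum_{j\ne k}\delta_j\ell_j$. Then $\ell$ is a left null vector if and only if
\begin{equation}\label{eq:null}
\ell_k=-D_kL_k\qquad(k=1,\dots,J).
\end{equation}
In that case, substitution shows that $r_k=-\delta_kL_k$ defines a right null vector, and that
\begin{equation}\label{eq:q}
q=\sum_k\ell_kr_k^2y_k.
\end{equation}

Set $\ell_1=1$ and $\ell_2=-\rho$, with $\rho$ strictly between $4/\delta_2$ and $\delta_1/4$. Let $D=(D_3,\dots,D_J)$ be small. The equations in (\ref{eq:null}) for $k\ge3$ determine $\ell_3,\dots,\ell_J$. Those for $k=1,2$ then determine $D_1$ and $D_2$. All of these are smooth functions of $(\rho,D)$, including at $D=0$. There,
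\[
D_1=\frac1{\rho\delta_2},\qquad D_2=\frac\rho{\delta_1},\qquad\ell_m=0,\qquad L_m=\delta_1-\rho\delta_2.
\]
Both $D_1$ and $D_2$ lie in $(0,1/4)$. Put $\bar y_1=\sqrt{1-4D_1}$ and $\bar y_2=\operatorname{sgn}(\rho)\sqrt{1-4D_2}$. For signs $\sigma,\sigma_m\in\{-1,1\}$, set
\[
y_1=\sigma\bar y_1,\qquad y_2=\sigma\bar y_2,\qquad y_m=\sigma_m\sqrt{1-4D_m}.
\]
Whenever all $D_m$ are positive, this defines a singular equilibrium.

\medskip
\textbf{Step 3: The zeros of $q$.} By (\ref{eq:q}), $q=\sigma F(\rho,D)+\sum_m\ell_mr_m^2y_m$, where $F$ does not depend on the signs and
\[
F(\rho,0)=(\delta_1\delta_2)^2\rho(\rho\bar y_1-\bar y_2).
\]
At $D=0$ we have $\rho\bar y_1+\bar y_2\ne0$ and
\[
\rho^2\bar y_1^2-\bar y_2^2=\rho\Big(\rho-\frac1\rho-\frac4{\delta_2}+\frac4{\delta_1}\Big).
\]
The left side is negative at $\rho=4/\delta_2$ and positive at $\rho=\delta_1/4$. The expression in parentheses has a positive derivative. So $F(\cdot,0)$ has a unique zero $\rho_0$, this zero is simple, and it satisfies
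\begin{equation}\label{eq:rho0}
\rho_0-\frac1{\rho_0}=\frac4{\delta_2}-\frac4{\delta_1},\qquad\bar y_2=\rho_0\bar y_1.
\end{equation}

Let $L_0\equiv\delta_1-\rho_0\delta_2$. We claim that $\rho_0\ne1$ and $L_0\ne0$. If $\delta_1<0$, then $\rho_0<0<\delta_1/\delta_2$, and both claims hold. If $\delta_1>0$, then $\delta_1\ne\delta_2$, so $\rho_0\ne1$ by (\ref{eq:rho0}). In this case $L_0=0$ would give $(\delta_1-\delta_2)(\delta_1+\delta_2-4)=0$, which is impossible because $\delta_1+\delta_2>8$.

By the implicit function theorem, $q$ changes sign at $\rho=\rho(D)$, where $\rho(\cdot)$ is smooth and $\rho(0)=\rho_0$. At $(\rho_0,0)$ we have $\partial\ell_m/\partial D_m=-L_0$ and $r_m=-\delta_mL_0$. Hence
\begin{equation}\label{eq:slope}
\frac{\partial\rho}{\partial D_m}(0)=\mu_m+\sigma\sigma_m\nu_m,\qquad
\mu_m=-\frac{F_{D_m}}{F_\rho},\qquad\nu_m=\frac{\delta_m^2L_0^3}{F_\rho}.
\end{equation}
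The numbers $\mu_m$ and $\nu_m$ do not depend on the signs, and $\nu_3\ne0$.

\medskip
\textbf{Step 4: The nearby folds are visible.} As $(\rho,D)\to(\rho_0,0)$, the Jacobian tends to a block triangular matrix with eigenvalues $0,2,1,\dots,1$. So, for $(\rho,D)$ near $(\rho_0,0)$, every point constructed in Step 2 with $q\ne0$ is a stable fold. It is played by Assumption \ref{as:sel}. Since $f$ is one-to-one, Lemma \ref{lem:visible} will show that it is visible once we prove that there is exactly one other equilibrium.

Consider first a duopoly. Its equilibria are the zeros of $s-T(s)$, where
\[
T(s)=u_1-\delta_1\Lambda\big(u_2-\delta_2\Lambda(s)\big),\qquad T'>0.
\]
We use the Schwarzian derivative $\mathcal Sg=g'''/g'-\frac32(g''/g')^2$, as in Singer (1978). It equals $-1/2$ for $\Lambda$ and zero for affine maps, and $\mathcal S(g_1\circ g_2)=(\mathcal Sg_1\circ g_2)(g_2')^2+\mathcal Sg_2$. Hence $\mathcal ST<0$, and
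\[
\big((T')^{-1/2}\big)''=-\tfrac12(\mathcal ST)(T')^{-1/2}>0.
\]
Counting multiplicity, $1-T'$ has at most two zeros. By Rolle's theorem, $s-T(s)$ has at most three.

Return to $J$ firms, and put $z_m=e^{-|u_m|}$. As $D\to0$, we have $z_m\to0$, and $u_m$ has the sign $\sigma_m$. The best response probability of firm $m$ is a smooth function of $z_m$ and the rivals' probabilities, including at $z_m=0$, where it is the constant $(1+\sigma_m)/2$. For small $z$, contraction arguments therefore let us solve the equations of firms $3,\dots,J$, and then that of firm 2, uniquely and smoothly in terms of $(v_1,u_2,z)$.

This leaves a reduced function $\varphi(v_1)$ whose zeros are all the equilibria. They lie in a fixed compact interval. As $(\rho,D)\to(\rho_0,0)$, the function $\varphi$ and its derivatives converge to those of a duopoly function $s-T(s)$. By (\ref{eq:red}) and $F(\rho_0,0)=0$, the limit has a zero of multiplicity at least three. This is then its only zero, and the multiplicity is exactly three.

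So, near the limit, $\varphi$ has one or three zeros counted with multiplicity. A fold is a double zero, which leaves exactly one other equilibrium.

\medskip
\textbf{Step 5: Rigidity.} Let $h=(\dot\beta,(\dot\gamma_j,\dot\delta_j)_j)\in\cC$, and put
\[
\dot\pi_j\equiv-\big((\nabla_\theta G)h\big)_j=\dot\gamma_j'\tilde x_0+\dot\beta'x_j-\dot\delta_j\sum_{k\ne j}p_k.
\]
By Step 4, $a'h=q\,\ell'\dot\pi\ge0$ on both sides of $\rho=\rho(D)$. By continuity,
\begin{equation}\label{eq:equality}
\ell'\dot\pi=0\qquad\text{at }\rho=\rho(D).
\end{equation}
This holds for all small positive $D$, all signs, and all $x$ at which the constructed $v$ is an equilibrium.

Varying $x_1$ orthogonally to $\beta$ shows that $\dot\beta=b\beta$ for a scalar $b$. Fix $x_0$, and use $G_j=0$ to eliminate $\beta'x_j$. Then
\[
\dot\pi_j=c_j+bv_j+e_j\sum_{k\ne j}y_k,
\]
where $e_j=(b\delta_j-\dot\delta_j)/2$ and $c_j=(\dot\gamma_j-b\gamma_j)'\tilde x_0+(J-1)e_j$. Equation (\ref{eq:equality}) becomes
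\[
\Phi(D)+b\sum_m\ell_mv_m=0,
\]
where $\Phi$ is smooth at $D=0$. We show in turn that all coefficients vanish.

\emph{The coefficient $b$.} As $D\to0$, we have $\ell_mv_m=-L_0\sigma_mD_m\ln(1/D_m)(1+o(1))$. Hence $\Phi(0)=0$. Let $D_4,\dots,D_J$ tend to zero, so that $\Phi=O(D_3)$. Dividing by $D_3\ln(1/D_3)$ and letting $D_3\to0$ gives $b=0$. Thus $\Phi(D)=0$ for all small $D\ge0$.

\emph{The coefficients $e_1,e_2$.} By (\ref{eq:rho0}), the equation $\Phi(0)=0$ reads
\[
c_1-\rho_0c_2+\sigma\rho_0\bar y_1(e_1-e_2)+(e_1-\rho_0e_2)\sum_m\sigma_m=0.
\]
It holds for all signs. So $c_1=\rho_0c_2$, $e_1=e_2$ and $e_1=\rho_0e_2$. Since $\rho_0\ne1$, we get $e_1=e_2=0$.

\emph{The coefficients $c_j$.} We now have
\[
\Phi(D)=c_1-\rho(D)c_2+\sum_m\ell_m\Big(c_m+e_m\sum_{k\ne m}y_k\Big).
\]
Differentiating with respect to $D_m$ at $D=0$ and using (\ref{eq:slope}) gives
\[
c_2(\mu_m+\sigma\sigma_m\nu_m)+L_0\Big(c_m+e_m\sigma(\bar y_1+\bar y_2)+e_m\sum_{k\ge3,\,k\ne m}\sigma_k\Big)=0.
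\]
As functions of the signs, $1$, $\sigma$, $\sigma\sigma_m$ and the $\sigma_k$ are linearly independent. For $m=3$, the coefficient of $\sigma\sigma_3$ gives $c_2=0$, and hence $c_1=0$. The constant terms then give $c_m=0$ for all $m$.

\emph{The coefficients $e_m$.} If $J\ge4$, the coefficient of any $\sigma_k$ in the last display gives $e_m=0$. Let $J=3$, and suppose that $e_3\ne0$. Then $\Phi=\ell_3e_3\sigma(\bar y_1+\bar y_2)$, with $\ell_3\ne0$ for small $D_3>0$. So $\bar y_1^2-\bar y_2^2$ vanishes along both curves $(\rho(D_3),D_3)$, one for each sign of $\sigma\sigma_3$. Since $\nu_3\ne0$, these curves have different tangents at $(\rho_0,0)$. The gradient of $\bar y_1^2-\bar y_2^2$ must therefore vanish there. But its derivative with respect to $\rho$ is $4/(\delta_2\rho_0^2)+4/\delta_1\ne0$. Hence $e_3=0$.

We have shown that $b=0$, $e_j=0$ and $c_j=0$ for every $j$ and every $x_0$. Therefore $h=0$.
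\end{proof}

\subsection{Entry game: lower bounds (Proof of Proposition \ref{prop:entrylower})}

\begin{proof}
(a) Let $h$ raise both $\delta_j$ by one and both intercepts by $1/2$. Along this line, the equilibria depend on $x$ only through the true indices $u=(u_1,u_2)$. We apply the proof of Proposition \ref{prop:lower}(b) to the line, with $u$ as the covariate. The only property of the covariate distribution used in that proof is that its density is locally bounded.

The manifold $\cM$ is parametrized by $v$, so Assumption \ref{as:trans}(a) holds. We have $\det\nabla_YG=1-\delta_1\delta_2D_1D_2$. On $\Sigma$ its gradient is $(y_1,y_2)$, which is nonzero because $\delta_1\delta_2>16$. This gives Assumption \ref{as:trans}(b).

On $\Sigma$, equations (\ref{eq:null}) and (\ref{eq:q}) give $\ell=(1,-\rho)'$ with $\rho=\delta_1D_2$, and
\[
q=(\delta_1\delta_2)^2\rho(\rho y_1-y_2).
\]
At a zero of $q$ we have $y_2=\rho y_1\neq0$, so the point lies on one of the two arcs parametrized in Step 2 above. The zero is simple by the computation leading to (\ref{eq:rho0}), which uses only $\delta_1\delta_2>16$. This gives Assumption \ref{as:trans}(c).

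For large $\|u\|$, the determinant is at least $1/2$ at every equilibrium of every nearby parameter. Equilibria then move with bounded speed along the line. Since $\sqrt f$ is Lipschitz in $v$, Assumption \ref{as:trans}(d) holds.

Finally, $\dot\pi=-(y_2,y_1)'/2$ in the direction $h$, so at every fold
\[
a'h=q\,\ell'\dot\pi=\tfrac12(\delta_1\delta_2)^2\rho\,(\rho y_1-y_2)^2.
\]
Since $\rho$ has the sign of $\delta_1$, either $h$ or $-h$ satisfies the hypothesis of Proposition \ref{prop:lower}(b).

\medskip
(b) The real field with the exponential function is o-minimal (Wilkie, 1996). We use two consequences (van den Dries, 1998, Chapter 3). First, a definable family of discrete sets has uniformly bounded cardinality. Second, for a definable family of functions of one variable, there is $K$ such that each member is monotone on each part of a partition of the line into at most $K$ intervals and points.

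Stable equilibria are isolated, so their number is uniformly bounded. The outcome distribution $f_\theta(x)$ under the stated rule is therefore definable in $(\theta,x)$. Fix $h\ne0$. By the second fact, $s\mapsto f_{\theta+sh}(x)$ has variation at most $C$, uniformly in $\theta$ and $x$.

For fixed $\theta$, let $V(s)$ be the expectation over $X_i$ of this variation on $(-\infty,s]$. The function $V$ is bounded and nondecreasing, so it is differentiable almost everywhere. By Fubini's theorem, for almost every $\theta^*$, the distributions of one observation at $\theta^*$ and $\theta^*+\epsilon h$ are within $O(\epsilon)$ in total variation. The distributions of the sample are then within $O(N\epsilon)$. If $N\epsilon_N\to0$, the confidence set contains both $\theta^*$ and $\theta^*+\epsilon_Nh$ with probability at least $1-2\alpha-o(1)$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
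\item Agmon, S. (1954). The relaxation method for linear inequalities. \emph{Canadian Journal of Mathematics}, 6:382--392.
\item Andrews, D. W. K. and Shi, X. (2013). Inference based on conditional moment inequalities. \emph{Econometrica}, 81:609--666.
\item Bajari, P., Hong, H., Krainer, J., and Nekipelov, D. (2010). Estimating static models of strategic interactions. \emph{Journal of Business \& Economic Statistics}, 28:469--482.
\item Beresteanu, A., Molchanov, I., and Molinari, F. (2011). Sharp identification regions in models with convex moment predictions. \emph{Econometrica}, 79:1785--1821.
\item Card, D., Mas, A., and Rothstein, J. (2008). Tipping and the dynamics of segregation. \emph{Quarterly Journal of Economics}, 123:177--218.
\item Chan, K. S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. \emph{Annals of Statistics}, 21:520--533.
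\item Chernozhukov, V. and Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. \emph{Econometrica}, 72:1445--1480.
\item de Paula, \'A. and Tang, X. (2012). Inference of signs of interaction effects in simultaneous games with incomplete information. \emph{Econometrica}, 80:143--172.
\item Dearing, A. and Blevins, J. R. (2025). Efficient and convergent sequential pseudo-likelihood estimation of dynamic discrete games. \emph{Review of Economic Studies}, 92:981--1021.
\item Fukasawa, T. (2026). Sequential algorithm for structural estimations with equilibrium constraints. arXiv:2606.04356.
\item Hahn, J. and Moon, H. R. (2010). Panel data models with finite number of multiple equilibria. \emph{Econometric Theory}, 26:863--881.
\item Hirano, K. and Porter, J. R. (2003). Asymptotic efficiency in parametric structural models with parameter-dependent support. \emph{Econometrica}, 71:1307--1338.
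\item Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\item Kaido, H. and Zhang, Y. (2025). Universal inference for incomplete discrete choice models. arXiv preprint.
\item Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Annals of Statistics}, 18:191--219.
\item Kuznetsov, Y. A. (2004). \emph{Elements of Applied Bifurcation Theory}, 3rd edition. Springer.
\item Li, L. and Henry, M. (2022). Finite sample inference in incomplete models. arXiv preprint.
\item Molinari, F. (2020). Microeconometrics with partial identification. arXiv:2004.11751.
\item Motzkin, T. S. and Schoenberg, I. J. (1954). The relaxation method for linear inequalities. \emph{Canadian Journal of Mathematics}, 6:393--404.
\item Singer, D. (1978). Stable orbits and bifurcation of maps of the interval. \emph{SIAM Journal on Applied Mathematics}, 35:260--267.
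\item Su, C.-L. (2014). Estimating discrete-choice games of incomplete information: Simple static examples. \emph{Quantitative Marketing and Economics}, 12:167--207.
\item Su, C.-L. and Judd, K. L. (2012). Constrained optimization approaches to estimation of structural models. \emph{Econometrica}, 80:2213--2230.
\item Sweeting, A. (2009). The strategic timing incentives of commercial radio stations: An empirical analysis using multiple equilibria. \emph{RAND Journal of Economics}, 40:710--742.
\item Tamer, E. (2003). Incomplete simultaneous discrete response model with multiple equilibria. \emph{Review of Economic Studies}, 70:147--165.
\item van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\item Whitney, H. (1955). On singularities of mappings of Euclidean spaces. I. Mappings of the plane into the plane. \emph{Annals of Mathematics}, 62:374--410.
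\item Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{Journal of the American Mathematical Society}, 9:1051--1094.
\end{list}

\medskip
\noindent\textbf{Typographical note.} In Case 1 of the proof of Proposition \ref{prop:lower}, the first bound should read $|\phi(0)|\le C_L\,\epsilon\sqrt{|\Delta|}$. The undefined macro \verb|\ep| there stands for $\epsilon$.

\end{document}
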